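# Minimax Rate and a Sharp Phase Transition for Large Covariance Matrix Estimation From Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quadratic measurements summarize a high-dimensional data stream by a few averaged energies. We determine how accurately a $d\times d$ covariance matrix with $s$ nonzero entries can be estimated from $m$ such measurements of $n$ samples at noise level $\sigma$. We give a polynomial-time estimator whose oracle inequality needs no restricted convexity, restricted smoothness or signal strength assumption. In the Gaussian model we prove a matching lower bound, including the logarithmic factor. The minimax rate changes sharply at $m_\star=nd/2+n^2\sigma^2/(4d)$. The effective variance per entry is $1/n+(\sigma^2+2d^2/n)/m$ for $m\le(1-\epsilon)m_\star$. It is $1/n$, as with complete noiseless data, for $m\ge(1+\epsilon)m_\star$. These rates improve the oracle bound of Wang and Zhao by factors that can be polynomial in $d$.**

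## I. Introduction

A device that cannot store samples $x_1,\dots,x_n\in\mathbb R^d$ can still accumulate their energy along fixed directions $a_1,\dots,a_m$. It then holds quadratic measurements of the sample covariance matrix $S$. The target is usually the population covariance $\Sigma^\star$. Even when $\Sigma^\star$ is sparse, $S$ is dense, so the sampling error of all $d^2$ entries enters every measurement.

Chen, Chi and Goldsmith [2] proved that $\ell_1$ minimization stably recovers an $s$-sparse matrix from order $s\log(d^2/s)$ quadratic measurements. They absorb the sampling error into the noise, which gives a squared error bound of order $\sigma^2+d^2/n$. Cai and Zhang [3] treated low-rank matrices, and Dasarathy et al. [4] treated tensor-product sketches. The minimax results in [5], [6] concern different experiments, in which every sample has its own projection.

Wang and Zhao [1] studied the present model with a nonconvex penalty. Their main result, Theorem 9, bounds the error by a least-squares oracle term and by optimization terms. It assumes restricted strong convexity, restricted smoothness and a minimum signal strength. Their oracle term also has mean square at least of order $d^2/n$ (Remark 7).

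In this paper, we find the optimal rate. Below a threshold $m_\star$, we reduce the sampling term $d^2/n$ to $s/n+sd^2/(mn)$. Above $m_\star$, compression and noise cost only a constant factor. Both rates are optimal in the Gaussian model, and for $n\ll d$ they differ at the threshold by a factor of order $d/n$. Without noise the threshold is $nd/2$, about half the number of parameters of $S$.

The threshold is a spectral transition of the type found in [7]. It is known to govern weak recovery in phase retrieval [8] and in multi-index models of fixed rank [9]. Recovery of a Wishart matrix of proportional rank is studied in [10]. Those works estimate the measured matrix or its range. We show that the transition governs the minimax risk for the sparse population matrix, uniformly in $n$ and $\sigma$.

Several of our tools are borrowed. The estimator uses differences of measurements [2], [3], one-step debiasing [11], covariance thresholding [12], the Nyström formula [13], and bias cancellation by imaginary noise [14]. The lower bound uses a second-moment argument as in [8], [15], and the log-Sobolev approach to mutual information of [16]. Proofs are in the appendices.

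## II. Quadratic Model and Thresholding Estimator

### A. The Quadratic Measurement Model

We observe the vectors $a_i$ and
$$y_i=a_i^\top Sa_i+\eta_i\quad(1\le i\le m),\qquad S=\frac1n\sum_{t=1}^nx_tx_t^\top .\tag{1}$$
The samples, sensing vectors and noises are mutually independent. Put
$$L=\log\frac{ed^2}{s},\qquad V=\sigma^2+\frac{2d^2}{n},\qquad m_\star=\frac{n^2V}{4d}.$$
For a switching level $\bar m\ge m_\star$, specified in Section IV, define
$$v^2=\frac1n+\frac Vm\,\mathbf 1\{m<\bar m\}.\tag{2}$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### B. Proposed Estimator

Section III constructs a symmetric matrix $T$ whose entries estimate those of $\Sigma^\star$ with error of order $v$. With $\lambda=C_2v\sqrt L$, we solve the nonconvex problem
$$\min_M\ \|T-M\|_{\rm F}^2+\lambda^2\|M\|_0 .\tag{3}$$
A global minimizer is $M_{jk}=T_{jk}\mathbf 1\{|T_{jk}|>\lambda\}$. The estimator $\hat\Sigma$ is obtained by clipping its eigenvalues to $[1/\kappa,\kappa]$, with $\kappa$ from Assumption 3.

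## III. Estimation Algorithm

### A. An Unbiased Statistic

Let $\mu_4$ be the fourth moment of an entry of a sensing vector. Let $\Psi(a)$ have off-diagonal entries $a_ja_k/2$ and diagonal entries $(a_j^2-1)/(\mu_4-1)$. Under Assumption 1, direct expansion gives $\mathbb E\Psi(a)=0$ and $\mathbb E[(a^\top Ma)\Psi(a)]=M$ for symmetric $M$.

For a batch $\mathcal B$ of $N$ pairs of measurements $(a_i,y_i),(a_i',y_i')$, set
$$T_{\mathcal B}(M)=M+\frac1N\sum_{i=1}^N\big(y_i-a_i^\top Ma_i-y_i'+a_i'^\top Ma_i'\big)\Psi(a_i).$$
For fixed $M$, its conditional mean given $S$ is $S$.

### B. The Two-Branch Algorithm

Fix $\epsilon\in(0,1/2]$. The constants $C_1,C_2$ are large and $c_1$ is small.

**Algorithm 1.**

*Sparse branch, used if $m<\bar m$ or $n>c_1d$.*

1. With $m_1=\lfloor m/2\rfloor$, let $M_0$ minimize $\sum_{j,k}|M_{jk}|$ subject to $M\succeq0$ and $\sum_{i\le m_1}|y_i-a_i^\top Ma_i|\le C_1m_1\sqrt V$.
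2. Pair the other measurements into a batch $\mathcal B$, and return $T=T_{\mathcal B}(M_0)$.

*Low-rank branch, used otherwise.*

1. Reserve disjoint batches $\mathcal B_0,\dots,\mathcal B_4$ of $N=\lfloor\epsilon m/40\rfloor$ pairs each. Let $\bar y$ be the mean response in $\mathcal B_0$, and put $T_l=T_{\mathcal B_l}(0)$ for $1\le l\le4$.
2. On the remaining $m_0$ measurements, clip $\xi_i=y_i-\bar y$ to $[-K\sqrt V,K\sqrt V]$, where $K=(m/d)^{1/8}$. Call the result $\tilde\xi_i$.
3. Let $U\in\mathbb R^{d\times n}$ hold eigenvectors for the $n$ largest eigenvalues of $T_0=m_0^{-1}\sum_i\tilde\xi_i\Psi(a_i)$.
4. With $\iota=\sqrt{-1}$, put
$$\hat G=U^\top\Big(\frac{1+\iota}2T_3+\frac{1-\iota}2T_4\Big)U.$$
Return the symmetric part $T$ of $\operatorname{Re}(T_1U\hat G^{-1}U^\top T_2)$.

If a step is undefined, return $T=I$.

The second branch needs only a constant overlap between $U$ and the range of $S$. The complex weights cancel the second-order bias of the matrix inverse.

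## IV. Statistical Analysis

### A. Assumptions

**Assumption 1.** *The entries of the $a_i$ are i.i.d., with mean $0$, variance $1$, fourth moment $\mu_4>1$, and sub-Gaussian norm at most $\kappa_0$.*

This is the design of [2]. It excludes random signs, for which $a^\top Ma$ depends on the diagonal of $M$ only through its trace. Independent coordinates are not required in [1], which assumes restricted convexity and smoothness directly.

**Assumption 2.** *We have $x_t=(\Sigma^\star)^{1/2}z_t$, where all entries of the $z_t$ are independent, with mean $0$, variance $1$, and sub-Gaussian norm at most $\kappa_0$. The $\eta_i$ are i.i.d. and centered, with sub-exponential norm at most $\kappa_0\sigma$, where $\sigma\ge0$.*

**Assumption 3.** *The eigenvalues of $\Sigma^\star$ lie in $[1/\kappa,\kappa]$, where $\kappa>1$. Its support $\mathcal S$ has at most $s$ elements, where $2d\le s\le d^2$.*

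The support always contains the diagonal, so requiring $s\ge2d$ costs at most a factor of two.

The *Gaussian model* is the case $a_i,z_t\sim\mathcal N(0,I)$ and $\eta_i\sim\mathcal N(0,\sigma^2)$, with the normalization $\operatorname{tr}\Sigma^\star=d$. There we take $\bar m=(1+\epsilon)m_\star$. In general we take $\bar m=C_\star m_\star$ for a large constant $C_\star$.

Constants depend only on $\epsilon,\kappa,\kappa_0,\mu_4$. Throughout, $d$ exceeds such a constant $d_0$.

### B. Statistical Guarantees and Consequences

**Theorem 4 (Oracle Inequality).** *Let Assumptions 1–3 hold, with $n\ge\log d$ and $m\ge CsL$. There is an event $\mathcal E$ of probability at least $1-C/d$ such that*
$$\mathbb E\big[\|\hat\Sigma-\Sigma^\star\|_{\rm F}^2\mathbf 1_{\mathcal E}\big]\le\underbrace{Csv^2}_{\text{oracle rate}}+\underbrace{\sum_{j,k}(\Sigma^\star_{jk})^2\,\mathbf 1\{|\Sigma^\star_{jk}|<2\lambda\}}_{\text{weak entries}} .\tag{4}$$

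The right side is always at most $CsLv^2$. It equals $Csv^2$ if every nonzero entry has magnitude at least $2\lambda$.

**Theorem 5 (Converse).** *In the Gaussian model, let $m\ge sL$ and $|m/m_\star-1|\ge\epsilon$.*

*(a) For every estimator, there is an admissible $\Sigma^\star$ at which its squared Frobenius error is at least $c\min\{d,sLv^2\}$ with probability at least $1/3$.*

*(b) If $v^2\le1/\log d$, the same holds with $c\min\{d,sv^2\}$ even when $\mathcal S$ is known to lie in a certain fixed set of at most $s$ elements.*

Let $\mathcal R$ be the infimum of all $r$ such that some estimator has squared Frobenius error at most $r$ with probability at least $3/4$, at every admissible $\Sigma^\star$.

**Corollary 6 (Minimax Rate).** *In the Gaussian model, for all $n\ge1$, $\sigma\ge0$ and $m\ge CsL$,*
$$\mathcal R\asymp\begin{cases}\min\Big\{d,\ sL\Big(\dfrac1n+\dfrac{\sigma^2}m+\dfrac{d^2}{mn}\Big)\Big\},&m\le(1-\epsilon)m_\star,\\[3mm]\min\Big\{d,\ \dfrac{sL}n\Big\},&m\ge(1+\epsilon)m_\star.\end{cases}$$

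This follows from the two theorems, Markov's inequality, and $\|\hat\Sigma-\Sigma^\star\|_{\rm F}^2\le\kappa^2d$. If $n<\log d$, then $sL/n\ge d$ and the estimator $I$ suffices.

*Remark 7.* The oracle term in [1, Theorem 9] is $\|(\nabla f(\Sigma^\star))_{\mathcal S}\|_{\rm F}$. Up to a deterministic matrix,
$$\nabla f(\Sigma^\star)=-\frac1m\sum_i\big(a_i^\top(S-\Sigma^\star)a_i+\eta_i\big)a_ia_i^\top .$$
Consider the Gaussian model with $|\mathcal S|=s$. The noise part is orthogonal in $L^2$ to the rest and contributes at least $s\sigma^2/m$ to the mean square. Given $S$, the trace of the rest has mean $-(d+2)\operatorname{tr}S$ plus a constant, and $\operatorname{Var}(\operatorname{tr}S)\ge2d/n$. Since $\mathcal S$ contains the diagonal,
$$\mathbb E\|(\nabla f(\Sigma^\star))_{\mathcal S}\|_{\rm F}^2\ge\frac{2d^2}n+\frac{s\sigma^2}m.\tag{5}$$
Our oracle rate improves the first term by a factor of order at least $\min\{m,d^2\}/s$, and it removes the second when $m\ge\bar m$. Our condition on $m$ also has one logarithm, where [1] has two.

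*Remark 8.* Corollary 12 of [1] states the squared rate $s/(mn)$. No estimator attains it in model (1), because all measurements reuse the same $n$ samples. Theorem 5(b) makes this precise. For $s=2d$, its proof uses matrices whose nonzero entries have magnitude at least $c/\sqrt n$, so they satisfy the signal strength condition of [1].

## V. Numerical Examples

The table evaluates the orders of the squared errors for $s=2d$. No simulation is involved.

| $n$ | $\sigma^2$ | $m$ | Bound of [2], and (5) | $\mathcal R$ |
|---|---|---|---|---|
| $d^2$ | $1$ | $d^{3/2}$ | $1$ | $d^{-1/2}\log d$ |
| $d^{2/3}$ | $0$ | $0.49\,nd$ | $d^{4/3}$ | $d^{2/3}\log d$ |
| $d^{2/3}$ | $0$ | $0.51\,nd$ | $d^{4/3}$ | $d^{1/3}\log d$ |
| $d^{2/3}$ | $d^{4/3}$ | $nd$ | $d^{4/3}$ | $d^{1/3}\log d$ |

The middle rows show the transition. In the last row the risk is far below the usual regression rate $s\sigma^2/m\asymp d^{2/3}$.

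## VI. Conclusion and Discussion

We have determined the minimax rate for sparse covariance estimation from Gaussian quadratic measurements, and attained it in polynomial time. The full-data rate becomes available as soon as the span of the samples can be weakly recovered. We have not determined the rate inside the window $|m/m_\star-1|<\epsilon$ or for $m<CsL$. For non-Gaussian designs we have proved only the upper bound.

## Appendix A: Proof of Theorem 4

Write $\Sigma=\Sigma^\star$ and $\theta=d/n$. Call an event *likely* if its probability, given any variables currently fixed, is at least $1-C/d$. We use the Hanson–Wright and Bernstein inequalities, net arguments, and singular value and covariance bounds from [17].

### A. Preliminaries

For $p\ge2$ and complex unit vectors $u,u'$, Hanson–Wright gives
$$\|a^\top Ma-\operatorname{tr}M\|_{L^p}\le Cp\|M\|_{\rm F},\qquad\|u^\top\Psi(a)u'\|_{L^p}\le Cp.\tag{6}$$

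For martingale differences $\chi_i$, the Burkholder–Rosenthal inequality [18, Theorem 4.1] states that
$$\Big\|\sum\chi_i\Big\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum\mathbb E_{i-1}|\chi_i|^2\Big)^{1/2}\Big\|_{L^p}+Cp\,\big\|\max|\chi_i|\big\|_{L^p}.$$
Suppose there are $N\ge d$ terms, with conditional $L^r$ norms at most $br^6$ for all $r\ge2$. Taking $r=4\log N$ to bound the maximum gives
$$\Big\|\sum_{i\le N}\chi_i\Big\|_{L^p}\le Cb\sqrt{pN}\qquad(2\le p\le4\log d).\tag{7}$$

**Lemma 9.** *Let $(\xi_i,a_i)_{i\le N}$ be i.i.d., with $\|\xi_i\|_{L^p}\le Cp\sqrt V$ for all $p\ge2$. Let $Q$ have $k\ge\log d$ orthonormal columns. Let $\tilde\xi_i$ be $\xi_i$ clipped at $\pm K\sqrt V$, where $1\le K\le\sqrt{N/k}$. Then it is likely that*
$$\max_{j\le N}\Big\|\frac1N\sum_{i\le j}Q^\top\big(\tilde\xi_i\Psi(a_i)-\mathbb E[\xi_i\Psi(a_i)]\big)Q\Big\|\le C\sqrt V\Big(\sqrt{k/N}+e^{-cK}\Big).$$

*Proof.* Fix a unit vector $u$ in the range of $Q$. By (6) and Cauchy–Schwarz, the $p$th absolute moment of $\tilde\xi_iu^\top\Psi(a_i)u$ is at most $C^pp!\,V(K\sqrt V)^{p-2}$. Clipping changes its mean by at most $C\sqrt Ve^{-cK}$. Bernstein's maximal inequality bounds the centered partial sums by $C\sqrt V(\sqrt{Nk}+Kk)$, except with probability $2e^{-4k}$. Take a union bound over a $1/4$-net of size $9^k$. ∎

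The singular value bounds for $(z_1,\dots,z_n)$, Chebyshev's inequality for the trace, and Bernstein's inequality show that it is likely that
$$\|S-\Sigma\|_{\rm F}+|\operatorname{tr}(S-\Sigma)|\le Cd/\sqrt n,\qquad\max_jS_{jj}\le C.\tag{8}$$
If $n\le c_1d$, it is also likely that $S$ has rank $n$, with nonzero eigenvalues in $[\theta/(2\kappa),2\kappa\theta]$.

In the Gaussian model these eigenvalues are likely to be $\theta(1+O(\sqrt{n/d}))$. Indeed, with $X=(x_1,\dots,x_n)$ and a unit vector $u$, the variable $|Xu|^2$ is a Gaussian quadratic form with matrix $\Sigma$ and mean $d$. Hanson–Wright and a net give $\|X^\top X-dI\|\le C\sqrt{nd}$.

Fix such an $S$. We will find a likely event $\mathcal E'$ such that, conditionally on $S$, for all $j,k$ and $2\le p\le4\log d$,
$$\|(T_{jk}-S_{jk})\mathbf 1_{\mathcal E'}\|_{L^p}\le Cv\sqrt p.\tag{9}$$

### B. The Sparse Branch

We use the following case of [2, Theorem 3]. Under Assumption 1 and $m_1\ge CsL$, the following holds with probability $1-Ce^{-cm_1}$. For every $s$-sparse $\Sigma\succeq0$ whose residual vector has $\ell_1$ norm at most $e_1$, the $\ell_1$ program with residual budget $e_1$ has Frobenius error at most $Ce_1/m_1$.

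By (6) and (8), the residuals $y_i-a_i^\top\Sigma a_i$ are i.i.d. with second moment at most $CV$. So $\Sigma$ is likely to be feasible, by Chebyshev's inequality. Hence it is likely that $\|M_0-S\|_{\rm F}\le C\sqrt V$.

Given such an $M_0$, the entry $T_{jk}-S_{jk}$ is an average of centered i.i.d. variables with $L^r$ norms at most $Cr^2\sqrt V$. By (7), its $L^p$ norm is at most $C\sqrt{pV/m}$. This proves (9) if $m<\bar m$. If $m\ge\bar m$ and $n>c_1d$, it proves (9) because $V/m\le4d/n^2\le C/n$.

### C. The Low-Rank Branch

Here
$$N\ge cnd,\qquad V/N\le C\theta^2/d,\qquad\|S\|_{\rm F}^2\le CV.\tag{10}$$

**Lemma 10.** *It is likely that $G:=U^\top SU\succeq c\theta I$. The constant $c$ does not depend on $c_1$, once $c_1$ is small enough.*

*Proof.* By (7), we may fix $\bar y$ with $|\bar y-\operatorname{tr}S|\le C\sqrt{V\log d/N}$. Lemma 9 with $Q=I$ gives
$$\|T_0-S\|\le C\sqrt{Vd/m}\le C\theta\sqrt{m_\star/m}.$$
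By Weyl's inequality, unit vectors $u$ in the range of $U$ satisfy $u^\top Su\ge\theta/(2\kappa)-2\|T_0-S\|$. This proves the lemma for $m\ge C_\star m_\star$.

It remains to treat the Gaussian model with $(1+\epsilon)m_\star\le m\le C_\star m_\star$. Here $o(1)$ denotes a quantity that becomes arbitrarily small as $c_1$ decreases and $d_0$ increases. Note that $K^8\ge n/2\ge(\log d)/2$. Put
$$\omega=\sqrt{Vd/(4m_0)},\qquad\vartheta=\theta/\omega=\sqrt{m_0/m_\star}\in\big[\sqrt{1+\epsilon/2},\,C\big].$$
Since $\Psi(a)=(aa^\top-I)/2$, we may rotate the range of $S$ onto the first $n$ coordinates. Then $\xi_i$ depends only on these coordinates and on $\eta_i$.

*Coupling with a Gaussian matrix.* Let $\Lambda=(m_0V)^{-1}\sum_i\tilde\xi_i^2a_ia_i^\top$. Gaussian integration by parts gives
$$\mathbb E[\xi^2aa^\top]=(\mathbb E\xi^2)I+8S^2+4(\mathbb E\xi)S=V(I+o(1)).$$
Clipping changes this by $O(Ve^{-cK})$. The vectors $\tilde\xi_ia_i/\sqrt V$ have sub-Gaussian norm $O(K)$, so it is likely that $\|\Lambda-\mathbb E\Lambda\|\le CK^2\sqrt{d/m}$. Hence it is likely that $\|\Lambda-I\|\le\epsilon'$, for a deterministic $\epsilon'=o(1)$.

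Reveal the noises, and then the coordinates of the sensing vectors in order. For $k>n$, the vector $((T_0)_{jk})_{j<k}$ is centered Gaussian given the first $k-1$ coordinates. Its covariance is $(\omega^2/d)\Lambda_{k-1}$, where $\Lambda_{k-1}$ is the leading principal block of $\Lambda$. It therefore equals $(\omega/\sqrt d)\Lambda_{k-1}^{1/2}g_k$, with $g_k$ standard normal and independent of the past.

Form the matrix with columns $(\Lambda_{k-1}^{1/2}-I)g_k\mathbf 1\{\|\Lambda_{k-1}-I\|\le\epsilon'\}$, padded with zeros. By successive conditioning, its bilinear form at any two unit vectors is sub-Gaussian with parameter $\epsilon'$. By a net argument, its norm is likely to be at most $C\epsilon'\sqrt d$.

By (7) and a union bound, the diagonal entries of $T_0$ with $k>n$ are $O(\sqrt{V\log d/m})=o(\omega)$. By Lemma 9 with $k=n$, its leading $n\times n$ block is $\theta I+o(\omega)$. So it is likely that, in operator norm,
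$$\frac{T_0}\omega=\begin{pmatrix}\vartheta I_n&Y^\top\\Y&W\end{pmatrix}+o(1).\tag{11}$$
Here $Y$ has i.i.d. $\mathcal N(0,1/d)$ entries. After adding an independent diagonal of norm $o(1)$, $W$ is an independent Gaussian orthogonal ensemble with off-diagonal variance $1/d$.

*Outlying eigenvalues.* Let $\vartheta_0=(1+\epsilon/2)^{1/4}$ and $\ell=\vartheta_0+1/\vartheta_0>2$. The semicircle law, convergence of the extreme eigenvalues, and Gaussian concentration [19] show that it is likely that
$$\|W\|\le2+o(1),\qquad d^{-1}\operatorname{tr}(\ell I-W)^{-1}=1/\vartheta_0+o(1).$$
Hanson–Wright and a net then give $Y^\top(\ell I-W)^{-1}Y=I/\vartheta_0+o(1)$ and $\|Y\|\le2$. Thus the Schur complement
$$(\vartheta-\ell)I+Y^\top(\ell I-W)^{-1}Y=(\vartheta-\vartheta_0)I+o(1)$$
is positive definite. So the block matrix in (11) has $n$ eigenvalues above $\ell$.

Every unit vector $u=(u_1,u_2)$ in the range of $U$ now satisfies
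$$\ell-o(1)\le u^\top T_0u/\omega\le2+C|u_1|+o(1).$$
Hence $|u_1|\ge c$ and $u^\top Su\ge c\theta$. ∎

Fix $U$ as in Lemma 10. The batches $\mathcal B_1,\dots,\mathcal B_4$ remain independent.

**Lemma 11.** *There is a likely event $\mathcal T$, determined by $\mathcal B_3$ and $\mathcal B_4$, on which $\hat G$ is invertible. For fixed unit vectors $u,u'$ and $2\le p\le4\log d$,*
$$\|u^\top(\hat G^{-1}-G^{-1})u'\,\mathbf 1_{\mathcal T}\|_{L^p}\le C\theta^{-1}\sqrt{p/d}.$$

*Proof.* Divide $G$ and $\hat G$ by $\theta$, so that $G\succeq cI$. Then
$$\hat G=G+\sum_{i\le N}W_i,\qquad W_i=\frac{1+\iota}2E_i+\frac{1-\iota}2E_i',$$
where all $E_i,E_i'$ are i.i.d., centered, real and symmetric. Since $(1+\iota)^2+(1-\iota)^2=0$, we have
$$\mathbb EW_i=0,\qquad\mathbb E[W_iMW_i]=0\quad\text{for every fixed complex }M.\tag{12}$$

Put $b=(Nd)^{-1/2}$. By (6) and (10), $\|u^\top W_iu'\|_{L^r}\le Cr^2b$, also for complex unit vectors. Summing squares of entries bounds the $L^r$ norms of $|W_iu|$ and $\|W_i\|$ by $Cr^2b\sqrt n$ and $Cr^2bn$. Also $n^2b^2\le n/N\le C/\sqrt N$.

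Apply Lemma 9 to each of the two batches, with $Q=U$ and clipping parameter $\sqrt{N/n}\ge cN^{1/4}$. It is likely that no term is clipped. So it is likely that all partial sums of the $W_i$ have norm at most $C\sqrt{n/d}\le c/2$. Let $\mathcal T$ be the event that they all have norm at most $c/2$.

Put $G_i=G+\sum_{l\le i}W_l$. Let $R_i=G_{i-1}^{-1}$ if all partial sums before step $i$ have norm at most $c/2$, and let $R_i=0$ otherwise. Then $R_i$ is predictable, symmetric and bounded. On $\mathcal T$, the resolvent identity gives
$$G_i^{-1}-G_{i-1}^{-1}=-R_iW_iR_i+R_iW_iR_iW_iR_i-R_iW_iR_iW_iG_i^{-1}W_iR_i .$$

Evaluate this at $u,u'$ and sum over $i$. By (12), the first two terms are martingale differences. Their conditional $L^r$ norms are at most $Cr^4(b+nb^2)\le Cr^4b$. By (7), their sum has $L^p$ norm at most $Cb\sqrt{pN}$.

On $\mathcal T$, the third term is at most $C|W_iR_iu|\,\|W_i\|\,|W_iR_iu'|$. This majorant has conditional $L^r$ norm at most $Cr^6n^2b^3\le Cr^6b/\sqrt N$. Its conditional means sum to at most $Cb\sqrt N$, and (7) bounds its centered sum. Since $b\sqrt N=d^{-1/2}$, the lemma follows. ∎

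Write $S=FF^\top$ with $F\in\mathbb R^{d\times n}$. The matrix $F^\top U$ is invertible, so $S=SUG^{-1}U^\top S$. Put $u_j=U^\top Se_j$, $\hat u_j=U^\top T_1e_j$ and $\check u_k=U^\top T_2e_k$. Then
$$\hat u_j^\top\hat G^{-1}\check u_k-S_{jk}=(\hat u_j-u_j)^\top G^{-1}u_k+\hat u_j^\top G^{-1}(\check u_k-u_k)+\hat u_j^\top(\hat G^{-1}-G^{-1})\check u_k.\tag{13}$$

By (7) and (10), every unit linear functional of $\hat u_j-u_j$ has $L^p$ norm at most $C\theta\sqrt{p/d}$. A net of size $5^{\lceil p\rceil}$ gives the same bound for the Euclidean norm of any $\lceil p\rceil$ coordinates. Summing squares over such groups of coordinates gives
$$\big\||\hat u_j-u_j|\big\|_{L^p}\le C\theta\sqrt{(n+p)/d}\le C\sqrt\theta.$$
Also $|u_j|^2\le\|S\|S_{jj}\le C\theta$. The same bounds hold for $\check u_k$.

The variables $\hat u_j$, $\check u_k$ and $(\hat G,\mathbf 1_{\mathcal T})$ are independent. By conditioning, each term of (13) therefore has $L^p$ norm at most $C\sqrt{p\theta/d}=C\sqrt{p/n}$ on $\mathcal T$. Taking real and symmetric parts proves (9).

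### D. Thresholding

Bernstein's inequality and $n\ge\log d$ give $\|S_{jk}-\Sigma_{jk}\|_{L^p}\le C\sqrt{p/n}$. Let $\mathcal E$ be the intersection of the likely events above, and put $\varepsilon_{jk}=(T_{jk}-\Sigma_{jk})\mathbf 1_{\mathcal E}$. Then $\|\varepsilon_{jk}\|_{L^p}\le C_0v\sqrt p$.

Take $p=2L$ and $\lambda=eC_0v\sqrt p$. A zero entry of $\Sigma$ contributes at most $\lambda^{2-p}\mathbb E|\varepsilon_{jk}|^p\le\lambda^2e^{-2L}$ to the risk on $\mathcal E$. These contributions sum to at most $Csv^2Le^{-L}\le Csv^2$.

On $\mathcal E$, a retained entry has error $|\varepsilon_{jk}|$. A discarded entry with $|\Sigma_{jk}|\ge2\lambda$ has error $|\Sigma_{jk}|\le2|\varepsilon_{jk}|$. The other discarded entries are covered by the sum in (4). Finally, eigenvalue clipping is the Frobenius projection onto a convex set containing $\Sigma$, so it cannot increase the error. ∎

## Appendix B: Proof of Theorem 5

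We work in the Gaussian model and write $A=(a_1,\dots,a_m)$. We first show that, below $m_\star$, the observations reveal little about $S-\Sigma$. This bounds the Fisher information. Rotation invariance then gives a mutual information bound for sparse matrices.

### A. A Second Moment for One Measurement

Let $\varphi_\varsigma$ be the $\mathcal N(0,\varsigma^2)$ density, with $\varsigma>0$. If a symmetric matrix $D$ has eigenvalues $\lambda_j$, Fourier inversion gives
$$\mathbb E\varphi_{\sqrt2\varsigma}(a^\top Da)\le\frac1{2\pi}\int e^{-\varsigma^2x^2}\prod_j(1+4\lambda_j^2x^2)^{-1/4}\,dx.\tag{14}$$
We combine this with $\int(1+x^2)^{-r}dx\le\sqrt{\pi/r}\,(1+C/r)$, valid for $r\ge1$.

For small $\beta>0$, put
$$R=\beta^{-1/6},\qquad w(t)=\int_{-R}^Re^{gt}\varphi_1(g)\,dg\le e^{t^2/2},\qquad\Omega=\int\frac{dt}{w(t)}.$$
For $|t|\le R/2$ we have $w(t)\ge e^{t^2/2}(1-2e^{-R^2/8})$. For $|t|>R/2$, integrating over $R/4\le|g|\le R/2$ gives $w(t)\ge cRe^{R|t|/8}$. Hence $\Omega\le\sqrt{2\pi}(1+C\beta)$.

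**Lemma 12.** *Fix $q_0\in(0,1)$ and let $\beta$ be small in terms of $q_0$. Suppose that the symmetric matrices $B,B'$ both satisfy*
$$\|B\|\le\sqrt\beta,\qquad|\operatorname{tr}B|\le\sqrt\beta,\qquad\big|2\|B\|_{\rm F}^2+\varsigma^2-1\big|\le\sqrt\beta,$$
*and that $q=2\langle B,B'\rangle\in[0,1-q_0]$. Then*
$$H(B,B'):=\Omega\,\mathbb E_a\int\varphi_\varsigma(t-a^\top Ba)\varphi_\varsigma(t-a^\top B'a)w(t)\,dt\le\frac{e^{C(q_0)\beta}}{1-q}.$$

*Proof.* Put $M=(B+B')/2$, $D=B-B'$ and $D_g=(I-2gM)^{-1/2}D(I-2gM)^{-1/2}$. Integrating in $t$ and tilting the law of $a$ gives
$$H=\Omega\int_{-R}^R\varphi_1(g)\,e^{g^2\varsigma^2/4}\det(I-2gM)^{-1/2}\,\mathbb E\varphi_{\sqrt2\varsigma}(a^\top D_ga)\,dg.$$

Let $\nu_g=\varsigma^2+\|D_g\|_{\rm F}^2$ and $u=\|B\|_{\rm F}^2+\|B'\|_{\rm F}^2+\varsigma^2-1$, so that $|u|\le\sqrt\beta$. Then
$$\nu_0=1+u-q\ge q_0/2,\qquad\varsigma^2/4+\|M\|_{\rm F}^2=(1+u+q)/4.$$
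For $|g|\le R$, Taylor expansion gives
$$\nu_g=\nu_0+4g\operatorname{tr}(MD^2)+O(\beta g^2),$$
$$-\tfrac12\log\det(I-2gM)=g\operatorname{tr}M+g^2\|M\|_{\rm F}^2+\tfrac43g^3\operatorname{tr}M^3+O(\beta g^4).$$

We have $\|D_g\|^2\le16\beta$. By concavity of the logarithm, the integrand of (14) for $D_g$ is at most $(1+64\beta x^2)^{-\nu_g/(64\beta)}$. So the left side of (14) is at most $(4\pi\nu_g)^{-1/2}(1+C\beta)$. Therefore
$$H\le\frac{\Omega}{\sqrt{4\pi\nu_0}}\int_{-R}^R\varphi_1(g)\,e^{g^2(1+u+q)/4}\exp\big(k_1g+k_3g^3+C\beta(1+g^4)\big)\,dg,$$
where $|k_1|,|k_3|\le C\sqrt\beta$.

The last exponent is bounded on $[-R,R]$, so the last factor is at most $1+k_1g+k_3g^3+C\beta(1+g^6)$. The odd terms integrate to zero. Extending the remaining integral to $\mathbb R$ gives
$$H\le\frac{1+C\beta}{\sqrt{(1+u-q)(1-u-q)}}.$$
Since $u^2\le\beta$, the lemma follows. ∎

### B. The Posterior Mean Below the Threshold

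**Proposition 13.** *There is $\delta_0=\delta_0(\epsilon)>0$ such that the following holds with $c_0=\delta_0^2/4$. Let $\Sigma$ be fixed, with $\operatorname{tr}\Sigma=d$ and $\|\Sigma-I\|\le\delta_0$. If $n\le c_0d$, $\sigma>0$ and $m\le(1-\epsilon)m_\star$, then*
$$\mathbb E\big\|\mathbb E[S-\Sigma\mid A,y]\big\|_{\rm F}^2\le C\frac{d^2}n\gamma,\qquad\gamma=\frac m{nV}+\frac{\log d}n.$$

*Proof.* We first choose a small $q_0\le\epsilon/16$, and then small $\delta_0$ and $\gamma_0$. Put
$$\tau^2=d^2/n,\qquad\alpha=2\tau^2/V,\qquad m'=\alpha m\le(1-\epsilon)nd/2,\qquad\mu_0=(1-\epsilon/2)nd/2.$$
We have $\mathbb E\|S-\Sigma\|_{\rm F}^2=\tau^2+\|\Sigma\|_{\rm F}^2/n$, so Jensen's inequality settles the case $\gamma>\gamma_0$. Assume $\gamma\le\gamma_0$. In particular, $n\ge\gamma_0^{-1}\log d$.

*Typical samples.* Write $S=\Sigma^{1/2}ZZ^\top\Sigma^{1/2}/n$, with $Z$ a standard Gaussian $d\times n$ matrix. Put $F=\|S-\Sigma\|_{\rm F}^2/\tau^2$. Call $Z$ *typical* if its singular values lie in $[(1-\delta_0)\sqrt d,(1+\delta_0)\sqrt d]$ and
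$$|\operatorname{tr}S-d|\le C\sqrt{d\log d/n},\qquad|F-1|\le2/\sqrt n.$$

This fails with probability at most $C/d^2$. For the first two conditions, use the Gaussian singular value bound and Bernstein's inequality. For the third, the Gaussian Poincaré inequality gives
$$\operatorname{Var}F\le Cn^{-2}\tau^{-4}\,\mathbb E\big[\|S-\Sigma\|_{\rm F}^2\|Z\|^2\big]\le C/(nd).$$
Since $F$ is a polynomial of degree four, hypercontractivity bounds its fourth central moment by $C/(nd)^2$. Now apply Markov's inequality.

*Two posterior samples.* Draw $Z'$ from the posterior given $(A,y)$, conditionally independently of $Z$. Let $S'$ be its sample covariance, and put $\rho=\langle S-\Sigma,S'-\Sigma\rangle/\tau^2$. The quantity to be bounded equals $\tau^2\mathbb E\rho$.

Since $\|\rho\|_{L^2}\le\|F\|_{L^2}\le C$, atypical pairs contribute at most $C/d$ to $\mathbb E\rho$. Typical pairs have $\rho\le1+2/\sqrt n$. So it suffices to prove, for some constant $C_3$,
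$$\mathbb P(Z,Z'\text{ typical},\ \rho>C_3\gamma)\le C/d.\tag{15}$$

Put $B=(S-\Sigma)/\sqrt V$, define $B'$ likewise, and put $\varsigma^2=1-\alpha$. The normalized observation $t_i=(y_i-a_i^\top\Sigma a_i)/\sqrt V$ equals $a_i^\top Ba_i$ plus $\mathcal N(0,\varsigma^2)$ noise. Typical pairs satisfy the three norm and trace conditions of Lemma 12 with $\beta=C\alpha\gamma$, and $q=\alpha\rho$.

Let $\mathbb E_0$ denote expectation over independent $Z,Z'$. Relative to the product of their laws, the law of $A$, and Lebesgue measure, the actual joint density is
$$p(t\mid A,Z)\,p(t\mid A,Z')/p(t\mid A).$$
Since $1/(\Omega w)$ is a probability density, the event
$$\mathcal F=\Big\{p(t\mid A)\ge d^{-1}\prod_i(\Omega w(t_i))^{-1}\Big\}$$
has probability at least $1-1/d$. For any set $\mathcal P$ of pairs, independence of the $a_i$ gives
$$\mathbb P(\mathcal P\cap\mathcal F)\le d\,\mathbb E_0[H(B,B')^m\mathbf 1_{\mathcal P}].\tag{16}$$

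Let $P$ project onto the range of $S$, and put $\zeta=\|(I-P)Z'\|_{\rm F}^2/\|Z'\|_{\rm F}^2$. For typical pairs, $\|S-\theta P\|\le C\delta_0\theta$. Hence
$$\tau^2\rho=\langle S,S'\rangle+O(d)=\theta\|PZ'\|_{\rm F}^2/n+O(\delta_0\tau^2),$$
which gives
$$\rho=1-\zeta+O(\delta_0).\tag{17}$$
We split the typical pairs in (15) into three sets.

*Small overlap: $C_3\gamma<\rho\le\epsilon/16$.* Fix a typical $Z$ and $0\le\mu\le\mu_0$. Let $h_j$ be the eigenvalues of $(2\mu/d^2)\Sigma^{1/2}(S-\Sigma)\Sigma^{1/2}$. Then $|h_j|\le(1-\epsilon/2)(1+C\delta_0)\le1-\epsilon/4$, so
$$\log\mathbb E_0[e^{\mu\rho}\mid Z]=\frac n2\sum_j\big(-\log(1-h_j)-h_j\big)\le C\mu^2/d^2.$$

Take $m''=m'+d$ and $\mu=(1+\epsilon/4)m''\le\mu_0$. Then $m''/d^2\le2\gamma$ and $m''\gamma\ge\log d$. On the present set,
$$(1-q)^{-m}\le e^{(1+\epsilon/8)m''\rho}\le e^{\mu\rho-\epsilon C_3m''\gamma/8}.$$
By Lemma 12, the expectation in (16) is at most $\exp\{(C-\epsilon C_3/8)m''\gamma\}$. This is at most $d^{-2}$ for large $C_3$.

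*Intermediate overlap: $\rho>\epsilon/16$ and $q\le1-q_0$.* Under $\mathbb E_0$, $\zeta$ has a beta law with parameters $r_1=n(d-n)/2$ and $r_2=n^2/2$. Since $r_1-\mu_0\ge\epsilon nd/8$,
$$\mathbb E_0\zeta^{-\mu_0}=\frac{\Gamma(r_1-\mu_0)\Gamma(r_1+r_2)}{\Gamma(r_1)\Gamma(r_1+r_2-\mu_0)}\le e^{Cn^2}.$$
By (17), we have $\zeta\le1-\epsilon/32$ and
$$\zeta^\alpha\le1-\alpha(1-\zeta)\le(1-q)(1+C\alpha\delta_0/q_0).$$
Also $\mu_0-m'\ge\epsilon nd/4$. By Lemma 12, the expectation in (16) is at most
$$\exp\big\{C(q_0)(\gamma_0+\delta_0)nd-\epsilon^2nd/128\big\}\le e^{-cnd}.$$

*Large overlap: $q>1-q_0$.* Constants in this step do not depend on $q_0$. If the set is nonempty, then $\alpha\ge1-2q_0$. Hence $m\le\mu_0$ and $V\le4\tau^2$.

Given a typical $Z$, the $t_i$ are i.i.d., with $\mathbb Et_i^2\le2$ and $\mathbb Et_i^4\le C$. So $|t|^2\le2nd$ except with probability $C/d$. On this event and $\mathcal F$, we have $1/p(t\mid A)\le e^{Cnd}$. The remaining probability is therefore at most
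$$e^{Cnd}\,\mathbb E_0[H_0^m\mathbf 1_{\mathcal P}],\qquad H_0=\mathbb E_a\varphi_{\sqrt2\varsigma}(a^\top(B-B')a).\tag{18}$$

Let the columns of $Q$ be an orthonormal basis of $\ker S$. Put $Y=Q^\top\Sigma^{1/2}Z'$, $k=\lceil\epsilon n/8\rceil$ and $\chi=s_k(Y)^2/d$, where $s_k$ denotes the $k$th largest singular value. Since $Q^\top(B-B')Q=-YY^\top/(n\sqrt V)$, we have $s_k(B-B')\ge\chi/(2\sqrt n)$. By (14),
$$H_0\le\frac C{\sqrt k\,s_k(B-B')}\le\frac C\chi .$$
By (17), $\|Y\|_{\rm F}^2\le2q_0nd$, so $\chi\le16q_0/\epsilon$. Also $\|Y\|\le2\sqrt d$.

Suppose $\chi\le x\le1$. Then $\|YJ\|\le\sqrt{xd}$ for some $n\times(n-k+1)$ matrix $J$ with orthonormal columns. Such matrices have a $\sqrt x$-net in operator norm of size at most $(3/\sqrt x)^{n^2}$. Some point $J'$ of the net satisfies $\|YJ'\|_{\rm F}^2\le9xnd$.

For fixed $Z$ and $J'$, the matrix $YJ'$ is a Gaussian vector of dimension $r=(d-n)(n-k+1)$, with covariance at least $I/2$. Bounding its density shows that the last event has probability at most $(Cx)^{r/2}$. Since $r-n^2\ge(1-\epsilon/4)nd$,
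$$\mathbb P_0\big(\chi\le x,\ \|Y\|\le2\sqrt d\big)\le e^{Cnd}x^{(1-\epsilon/4)nd/2}.$$
Sum over dyadic values of $\chi$ and use $m\le\mu_0$. This bounds (18) by $e^{Cnd}(16q_0/\epsilon)^{\epsilon nd/8}$, which is at most $e^{-nd}$ for small $q_0$.

The three estimates prove (15). ∎

### C. Mutual Information

**Lemma 14.** *Let $\Sigma=I+\delta\Delta$, where $0<\delta\le\delta_0$ and the random symmetric matrix $\Delta$ takes finitely many values, with $\operatorname{tr}\Delta=0$ and $\|\Delta\|\le1$. The mutual information $\mathcal I$ between $\Sigma$ and $(A,y)$ satisfies:*

*(i) $\mathcal I\le C\delta^2dn$;*

*(ii) $\mathcal I\le C\delta^2d(1+d/n)m/\sigma^2$;*

*(iii) $\mathcal I\le C\delta^2d(m/V+\log d)$, if all values of $\Delta$ have the same spectrum, $n\le c_0d$, and $m\le(1-\epsilon)m_\star$.*

*Proof.* Let $P_\Sigma$ be the law of $(A,y)$. We use $\mathcal I\le\mathbb E\,\mathrm{KL}(P_\Sigma\|\bar P)$, which holds for every fixed law $\bar P$.

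For (i), take $\bar P=P_I$. By data processing, the divergence is at most that of the full samples, which is at most $Cn\|\Sigma-I\|_{\rm F}^2$.

For (ii), let $W=ZZ^\top/n$ and $D=\Sigma^{1/2}W\Sigma^{1/2}-W$. Convexity of the divergence gives
$$\mathrm{KL}(P_\Sigma\|P_I)\le\frac m{2\sigma^2}\,\mathbb E\big[2\|D\|_{\rm F}^2+(\operatorname{tr}D)^2\big].$$
Now use $\|D\|_{\rm F}\le C\delta\|W\|_{\rm F}$, $\mathbb E\|W\|_{\rm F}^2=d+d(d+1)/n$, and $\mathbb E(\operatorname{tr}D)^2\le2\delta^2d/n$.

For (iii), first let $\sigma>0$. Fix one value $\Sigma_0$ of $\Sigma$, and put $\Sigma_O=O\Sigma_0O^\top$, with $O$ Haar distributed on $SO(d)$. Take $\bar P=\mathbb E_OP_{\Sigma_O}$. By rotation invariance of the design, $\mathrm{KL}(P_{\Sigma_O}\|\bar P)$ does not depend on $O$. It therefore equals the mutual information between $O$ and $(A,y)$. Every value of $\Sigma$ lies in this orbit, so this number bounds $\mathcal I$.

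Haar measure on $SO(d)$ with the Frobenius metric satisfies the log-Sobolev inequality $\operatorname{Ent}(f)\le(C/d)\,\mathbb E[|\nabla f|^2/f]$ for smooth positive $f$ [20, Theorem 5.16]. Apply it to $f(O)=p_{\Sigma_O}(y\mid A)$ and integrate over $(A,y)$:
$$\mathcal I\le\frac Cd\,\mathbb E\big|\nabla_O\log p_{\Sigma_O}(y\mid A)\big|^2.$$
Differentiating the Gaussian density of the samples gives
$$\nabla_\Sigma\log p_\Sigma(y\mid A)=\frac n2\Sigma^{-1}\,\mathbb E_\Sigma[S-\Sigma\mid A,y]\,\Sigma^{-1}.$$
A unit antisymmetric direction $J$ moves $\Sigma_O$ at velocity $J\Sigma_O-\Sigma_OJ$, which has Frobenius norm at most $2\delta$. Proposition 13 now gives
$$\mathcal I\le\frac Cd\,\delta^2n^2\,\frac{d^2}n\,\gamma=C\delta^2d\,(m/V+\log d).$$
The case $\sigma=0$ follows by letting $\sigma\downarrow0$, since mutual information is lower semicontinuous under weak convergence. ∎

### D. Two Families of Sparse Matrices

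We construct families $\mathcal D$ of symmetric matrices with zero diagonal, norm at most $1$, at most $s-d$ nonzero entries, and pairwise squared Frobenius distances at least $d/6$. Unused coordinates are padded with zeros.

*Unknown support.* Let $k=\lceil s/(64d)\rceil$ and $b=\lfloor d/(2k)\rfloor$, so that $b\ge30$ and $kb\ge d/3$. Consider the bipartite graphs whose biadjacency matrix is a $k\times k$ array of $b\times b$ permutation matrices. They are $k$-regular, with $k^2b\le(s-d)/2$ edges.

A uniform permutation matrix contains $j$ prescribed ones with probability at most $(b-j)!/b!\le(e/b)^j$. So a uniform graph shares at least half the edges of a given graph with probability at most $(4e/b)^{k^2b/2}$. Greedy selection gives at least $e^{csL}$ graphs, any two of which share fewer than half their edges.

By [21], every $k$-regular bipartite graph with $k\ge2$ has a signed adjacency matrix of norm at most $2\sqrt{k-1}$. For $k=1$ the norm is $1$. Divide these signed matrices by $2\sqrt k$. Their squared distances are at least $kb/2\ge d/6$, and $\log|\mathcal D|\ge csL$.

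*Known support.* Let $k=\lfloor s/(2d)\rfloor$ and $b=\lfloor d/(2k)\rfloor$, so that $kb\ge d/4$. Take
$$\Delta=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},$$
where $Y$ is block diagonal with $b$ orthogonal $k\times k$ blocks. These matrices have the same spectrum and are supported on a fixed set of $2k^2b\le s-d$ entries.

The trace of a Haar orthogonal matrix $O$ is sub-Gaussian with an absolute constant. To see this, realize $O$ as the polar factor of a standard Gaussian matrix $Z$. Then $\mathbb E[Z\mid O]=c_k\sqrt k\,O$ with $c_k\ge c$, and Jensen's inequality applies to the moment generating function.

For independent Haar blocks and fixed $Y'$, it follows that $\mathbb P(\langle Y,Y'\rangle>kb/2)\le e^{-ck^2b}$. Greedy selection gives $\log|\mathcal D|\ge cs$, with squared distances at least $2kb\ge d/2$.

### E. Completion of the Proof

Use the first family and $h=sL$ for part (a). Use the second family and $h=s$ for part (b). Let $\Sigma$ be uniform on $I+\delta\mathcal D$, where
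$$\delta^2=c'\min\{1,hv^2/d\}.$$
For small $c'$, all these matrices are admissible.

Suppose first that the members of $\mathcal D$ have the same spectrum. We claim that
$$\mathcal I\le C\delta^2d\,(v^{-2}+\log d).\tag{19}$$

1. If $m\ge\bar m$ or $m\ge c_0nV/36$, then $v^{-2}\asymp n$, and Lemma 14(i) applies. In the remaining cases, $m\le(1-\epsilon)m_\star$ and $v^{-2}\asymp m/V$.
2. If $n>c_0d$ and $\sigma^2\ge d^2/n$, use Lemma 14(ii).
3. If $n\le c_0d$, use Lemma 14(iii).
4. If $n>c_0d$ and $\sigma^2<d^2/n$, then $V\le3d^2/n$ and $m\le c_0d^2/12$. Split the samples into at most $Cn/d$ groups with sizes in $[c_0d/3,c_0d]$. Reveal the $m$ noiseless measurements of each group, which can only increase the information. By Lemma 14(iii) and $m\ge sL\ge d\log d$, each group carries information at most $C\delta^2m$. The groups are independent given $(\Sigma,A)$. Hence $\mathcal I\le C\delta^2mn/d\le C\delta^2dm/V$.

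Only cases 3 and 4 use the common spectrum. In those cases we modify the first family as follows.

Divide $[-1,1]$ into at most $Cd$ intervals of length at most $c''/d$. The sorted eigenvalues can occupy these intervals in at most $e^{Cd}$ ways. Since $sL\ge d\log d$, some subfamily of logarithmic size at least $csL/2$ has a single occupancy pattern. Restrict to this subfamily. Replace the sorted eigenvalues of each member by those of one fixed member, keeping the eigenvectors. The modified family satisfies (19), because Lemma 14 does not require sparsity.

The modification changes each law of the full samples by a Kullback–Leibler divergence of at most $Cn\delta^2d\,(c''/d)^2$. In case 3, $n\delta^2d\le d^2$. In case 4, since $sL\le\min\{m,d^2\}$,
$$n\delta^2d\le sL(1+3d^2/m)\le4d^2.$$
For small $c''$, Pinsker's inequality shows that each law changes by at most $1/8$ in total variation.

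In part (a) we have $d\log d\le h$, and in part (b) we have $\log d\le v^{-2}$. So (19) gives $\mathcal I\le Cc'h\le\frac14\log|\mathcal D|$ for small $c'$. By Fano's inequality, every rule for identifying the member of the family errs with average probability at least $1/2$. Undoing the modification, if there was one, leaves an error probability of at least $3/8$.

An estimate with squared error below $\delta^2d/24$ identifies the member by the nearest-neighbor rule. Hence, at some member, the squared error is at least $\delta^2d/24=(c'/24)\min\{d,hv^2\}$ with probability at least $3/8$. ∎

## References

[1] W. Wang and Z. Zhao, "Achieving oracle rate for large covariance matrix estimation from quadratic measurements," in *Proc. IEEE ISIT*, 2025.

[2] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

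[3] T. T. Cai and A. Zhang, "ROP: Matrix recovery via rank-one projections," *Ann. Stat.*, vol. 43, 2015.

[4] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] K. Yang and Y. Wu, "Finite-resolution information in Gaussian covariance sketches," arXiv:2612.16060, 2026.

[7] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[8] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019.

[9] F. Krzakala, P. Mergny, and V. Piccolo, "Spectral phase transitions in Gaussian multi-index models," arXiv:2608.12183, 2026.

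[10] A. Maillard, E. Troiani, S. Martin, F. Krzakala, and L. Zdeborová, "Bayes-optimal learning of an extensive-width neural network from quadratically many samples," arXiv:2408.03733, 2024.

[11] A. Javanmard and A. Montanari, "Confidence intervals and hypothesis testing for high-dimensional regression," *J. Mach. Learn. Res.*, vol. 15, 2014.

[12] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Stat.*, vol. 36, 2008.

[13] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Adv. Neural Inf. Process. Syst.*, vol. 13, 2001.

[14] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Stat. Theory Methods*, vol. 18, 1989.

[15] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

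[16] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors," in *Proc. IEEE ISIT*, 2019.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[18] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[19] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[20] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[21] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. Math.*, vol. 182, 2015.
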